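# A Short Correctness Proof for Approximate Optimistic Linear Support on Finite MOMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate optimistic linear support (AOLS) plans for linearly weighted objectives by calling a single-objective solver at selected weights. Its main guarantee, due to Roijers et al. (2014), is that with an $\epsilon$-approximate solver it terminates and returns a set that is $\epsilon$-optimal for every weight. We give a short, self-contained proof for finite, finite-horizon problems with deterministic policies, exact policy evaluation and $0\le\epsilon\le1$, after correcting one misplaced line of the published pseudocode. The proof rests on the observation that $\epsilon$ cancels from the stopping test. What remains concerns one vector at a time and needs only elementary linear algebra. The number of objectives is arbitrary, and nothing is lost in the approximation factor.

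## 1 Introduction

A planner that does not know how its user weighs several objectives must prepare a good policy for every weighting. There are infinitely many weightings, and even one may be too expensive to solve exactly. Roijers et al. (2014) address both difficulties with *approximate optimistic linear support* (AOLS), which calls an approximate solver only at the *corner weights* of its current solution set. Their main result (their Theorem 2) states that finitely many calls extend the solver's guarantee to all weights.

The established analysis works with three piecewise-linear convex functions: the optimal value, the value achieved so far, and an optimistic bound inflated by $\epsilon$. It first locates the maximum difference between the first two, by extending a theorem of Cheng (1988). It then uses the third to bound the error at the corner weights.

In this paper we give a more direct proof. After a change of variables, the stopping test asks only whether some vector consistent with the solver's answers beats the current set at a corner weight. This cannot happen at a weight already searched, which gives termination. Every policy value, scaled by $1-\epsilon$, is such a consistent vector, which gives the guarantee at the corner weights. One paragraph of textbook linear algebra, included in full, extends it to all weights.

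We use no structural property of the optimal value function, no maximiser of the error, no decomposition of a polyhedron into vertices and rays, and no duality. We keep the original setting of finite problems with deterministic policies and exact evaluation, and take $0\le\epsilon\le1$.

## 2 Background

We first fix the planning model and define corner weights. We then state the algorithm.

### 2.1 Multi-Objective Markov Decision Processes

We consider a *multi-objective Markov decision process* (MOMDP) with $d$ objectives. We call it *finite* if its state set, action set and horizon are finite. A policy $\pi$ maps state-time pairs to actions, and its expected return is a *value vector* $\mathbf V^\pi\in\mathbb R^d$, which we assume can be evaluated exactly. All we need from this model is that there are finitely many value vectors.

A *weight* is a vector $\mathbf w\in\mathbb R^d$ with non-negative entries that sum to 1. For a finite non-empty set $S\subset\mathbb R^d$, write

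$$V^*(\mathbf w)=\max_\pi \mathbf w\cdot\mathbf V^\pi,\qquad V_S(\mathbf w)=\max_{\mathbf v\in S}\mathbf w\cdot\mathbf v.$$

**Definition 1.** *A solver is* $\epsilon$-approximate *if, when called at a weight $\mathbf w$, it returns a policy $\pi$ with $\mathbf w\cdot\mathbf V^\pi\ge(1-\epsilon)V^*(\mathbf w)$. A set $S$ of value vectors is an* $\epsilon$-convex coverage set ($\epsilon$-CCS) *if $V_S(\mathbf w)\ge(1-\epsilon)V^*(\mathbf w)$ for every weight $\mathbf w$.*

### 2.2 Corner Weights

The region on and above the graph of $V_S$ is the polyhedron $P_S$ of all $(\mathbf w,y)\in\mathbb R^d\times\mathbb R$ that satisfy $\sum_i w_i=1$ and

$$w_i\ge0\quad(1\le i\le d),\qquad y\ge\mathbf w\cdot\mathbf v\quad(\mathbf v\in S).\tag{1}$$

An inequality is *tight* at a point if it holds there with equality. The *equations of* a point of $P_S$ are its tight inequalities, read as equalities, together with $\sum_i w_i=1$. A point of $P_S$ is a *vertex* if it is the only solution of its equations.[^1] A *corner weight* of $S$ is the $\mathbf w$-part of a vertex.

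### 2.3 Approximate Optimistic Linear Support

AOLS maintains a set $S$ of value vectors and a record $WV$ of the solver's answers, both initially empty. To *search* a weight $\mathbf w$ is to call the solver there, evaluate the returned policy $\pi$, add $\mathbf V^\pi$ to $S$, and add $(\mathbf w,\mathbf w\cdot\mathbf V^\pi)$ to $WV$. The *optimistic value* of a weight is

$$\overline V(\mathbf w)=\max\{\mathbf w\cdot\mathbf z:\ \mathbf z\in\mathbb R^d,\ \ \mathbf w'\cdot\mathbf z\le u+\epsilon\ \text{ for all }(\mathbf w',u)\in WV\}.\tag{2}$$

> **Algorithm 1: AOLS**
>
> 1. Search the unit vectors $\mathbf e_1,\dots,\mathbf e_d$.
> 2. While some corner weight $\mathbf w$ of $S$ has $\overline V(\mathbf w)-V_S(\mathbf w)>\epsilon$, search one such weight.
> 3. Return $S$.

The linear program (2) is feasible, and step 1 bounds every coordinate of $\mathbf z$ from above, so its optimum is finite. The original algorithm selects the corner weight with the largest gap. Our proof allows any choice. Discarding dominated vectors from $S$ changes neither $V_S$ nor $P_S$, so we ignore that operation.

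Algorithm 1 combines Algorithms 1 and 2 of Roijers et al. (2014), run without a time-out and with one correction. Their line 12 selects the next weight only when the solver returns a new vector. Read literally, this searches $\mathbf e_2$ forever on a problem with two objectives and one policy. We select after every call, as their proof presupposes.

## 3 Analysis of AOLS

In this section we remove $\epsilon$ from the algorithm and prove the main theorem. We then derive some consequences and examine the assumptions.

Say that a vector $\mathbf x\in\mathbb R^d$ *beats $S$ at* $\mathbf w$ if $\mathbf w\cdot\mathbf x>V_S(\mathbf w)$. Call $\mathbf x$ *consistent* if $\mathbf w'\cdot\mathbf x\le u$ for all $(\mathbf w',u)\in WV$.

Substitute $\mathbf z=\mathbf x+\epsilon\mathbf 1$ in (2), where $\mathbf 1$ is the all-ones vector. Because weights sum to 1, the constraints now say that $\mathbf x$ is consistent, and the objective becomes $\mathbf w\cdot\mathbf x+\epsilon$. Hence

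$$\overline V(\mathbf w)-V_S(\mathbf w)>\epsilon\quad\Longleftrightarrow\quad\text{some consistent vector beats $S$ at $\mathbf w$.}\tag{3}$$

### 3.1 Correctness

We need one geometric fact. Its proof is the standard linear programming device of moving until another constraint becomes tight (Bertsimas and Tsitsiklis 1997, Chapter 2).

**Lemma 1.** *If a vector $\mathbf x$ beats a finite non-empty set $S$ at some weight, then it beats $S$ at a corner weight.*

*Proof.* The set $B=\{(\mathbf w,y)\in P_S: y<\mathbf w\cdot\mathbf x\}$ is non-empty by assumption. It is bounded, because $\mathbf w$ is a weight and $V_S(\mathbf w)\le y<\mathbf w\cdot\mathbf x$. The same inequalities show that $\mathbf x$ beats $S$ at the weight of every point of $B$. It therefore suffices to find a vertex of $P_S$ in $B$.

Choose $p\in B$ with as many tight inequalities as possible. If $p$ is not a vertex, its equations have a second solution, so they hold along a line through $p$. Move from $p$ along this line, in a direction in which $\mathbf w\cdot\mathbf x-y$ does not decrease. We stay in $B$ as long as (1) holds. Since $B$ is bounded, some inequality that was not tight at $p$ must become tight. The first point at which this happens lies in $B$ and has more tight inequalities than $p$, a contradiction. □

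We can now prove Theorem 2 of Roijers et al. (2014).

**Theorem 1.** *Let $0\le\epsilon\le1$. On a finite MOMDP, Algorithm 1 with an $\epsilon$-approximate solver terminates after finitely many solver calls and returns an $\epsilon$-CCS.*

*Proof.* Once $(\mathbf w',u)$ is in $WV$, every consistent $\mathbf x$ satisfies $\mathbf w'\cdot\mathbf x\le u\le V_S(\mathbf w')$. By (3), $\mathbf w'$ is never searched again. Every weight searched in step 2 is determined by a subset of the inequalities (1). Over the whole run these come from one finite list, with one inequality per objective and one per value vector of the MOMDP. So the algorithm terminates.

Now let $\pi$ be any policy and put $\mathbf x=(1-\epsilon)\mathbf V^\pi$. This vector is consistent, because for every $(\mathbf w',u)\in WV$,

$$\mathbf w'\cdot\mathbf x\le(1-\epsilon)V^*(\mathbf w')\le u.$$

By (3), $\mathbf x$ beats the returned set $S$ at no corner weight. By Lemma 1, it beats $S$ at no weight at all. Thus $V_S(\mathbf w)\ge(1-\epsilon)\,\mathbf w\cdot\mathbf V^\pi$ for all $\mathbf w$ and $\pi$, so $S$ is an $\epsilon$-CCS. □

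This completes the proof of the main result. Nothing below is needed for it.

### 3.2 Consequences

The extension of Cheng's theorem on which the original analysis rests (Roijers et al. 2014, Theorem 1) follows by shifting a vector instead of scaling it.

**Corollary 1.** *For a finite MOMDP and any non-empty set $S$ of its value vectors, $V^*-V_S$ attains its maximum at a corner weight of $S$.*

*Proof.* There are finitely many corner weights, and $\mathbf e_1$ is one. Let $c$ be the largest value of $V^*-V_S$ among them. No vector $\mathbf V^\pi-c\mathbf 1$ beats $S$ at a corner weight, so by Lemma 1 none beats $S$ anywhere. Hence $V^*-V_S\le c$ at every weight. □

The proof of Theorem 1 also covers three variants on finite MOMDPs.

*Unknown accuracy.* The parameter $\epsilon$ adds the same constant to every gap and to the threshold. It therefore affects neither the stopping test nor the ranking of corner weights. AOLS can be run with this parameter set to 0, and its output is an $\epsilon$-CCS for every $\epsilon\in[0,1]$ for which the solver is $\epsilon$-approximate.

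*Additive error.* Suppose the solver instead guarantees a value of at least $V^*(\mathbf w)-\epsilon$, for some $\epsilon\ge0$. Then $\mathbf V^\pi-\epsilon\mathbf 1$ is consistent for every $\pi$, and the same proof gives $V_S\ge V^*-\epsilon$.

*Relative stopping test.* The text of Roijers et al. (2014), unlike their pseudocode, compares the gap with $\epsilon\overline V(\mathbf w)$. For $0\le\epsilon<1$, the matching optimistic value has $u/(1-\epsilon)$ in place of $u+\epsilon$ in (2). The test then reads $(1-\epsilon)\overline V(\mathbf w)>V_S(\mathbf w)$. Substituting $\mathbf x=(1-\epsilon)\mathbf z$ turns it into the right-hand side of (3), so Theorem 1 holds for this version too.

### 3.3 Role of the Assumptions

The original statement leaves finiteness implicit, asks only that $\epsilon\ge0$, and is accompanied by both stopping tests. The following examples show that it can fail under the readings we have excluded. Each is a one-step problem with one action per listed value vector.

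*Infinitely many value vectors.* Take all non-negative vectors of Euclidean length 1 in $\mathbb R^2$. Use an exact solver, which is $\epsilon$-approximate for every $\epsilon\ge0$. Every value vector is then consistent, so by (3) and Lemma 1 the algorithm can stop only when $V_S=V^*$. This never happens, because each vector is optimal for just one weight.

*The range $\epsilon>1$.* Here the guarantee is trivial if all values are non-negative, and can be false otherwise. Take $\epsilon=2$ and the vectors $(1,0)$, $(0,1)$ and $(-1,-1)$. The solver may return $(-1,-1)$ at both unit vectors, after which the algorithm stops. At $(\frac12,\frac12)$ we then have $V_S=-1<-\frac12=(1-\epsilon)V^*$.

*The relative test with the additive program (2).* Take $\epsilon=\frac12$ and the vectors $(10,2)$, $(2,10)$ and $(20,20)$. The solver may return the first two at $\mathbf e_1$ and $\mathbf e_2$. Then $\overline V=10.5$ everywhere and every gap is at most $4.5<\epsilon\overline V$, so this hybrid stops. At $(\frac12,\frac12)$ we have $V_S=6<10=(1-\epsilon)V^*$.

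## 4 Related Work

The use of corner weights goes back to Cheng (1988). Roijers, Whiteson, and Oliehoek (2014) combine it with an optimistic bound for exact solvers. AOLS, Theorem 1 and Corollary 1 are due to Roijers et al. (2014). They argue for Corollary 1 through three geometric cases, starting from the assertion that a difference of piecewise-linear convex functions is again convex, which does not hold in general. Their termination argument observes, as ours does, that no weight is searched twice. It leaves implicit why a changing set $S$ produces only finitely many corner weights.

Roijers (2016, Theorems 7 and 8) also gives a corner-weight theorem and an $\epsilon$-CCS guarantee, which we know through their restatements by Alegre, Bazzan, and da Silva (2022) and Alegre et al. (2023). The latter prove an additive guarantee for a related algorithm by citing the corner-weight theorem and following the maximum error across iterations. The algorithms in these two papers do not need to know $\epsilon$, but they continue until every corner weight has been searched. AOLS may skip corner weights, and (3) shows that its rule for skipping them does not need $\epsilon$ either.

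In multi-objective optimisation, the closest work is by Helfrich, Ruzika, and Thielen (2023). Their Proposition 4.1 states that a multiplicative guarantee can be checked at the extreme points of the corresponding polyhedron; we compare with its statement only. Their algorithm rounds weights to a grid and accepts a slightly worse factor. In return it makes polynomially many calls for fixed $d$, which we do not claim for AOLS. Rescaling vectors by the approximation factor is a familiar device, used in their Proposition 2.9 and by Carr and Vempala (2002).

We therefore claim no novelty for Lemma 1 or for rescaling. Our contribution is the cancellation (3), which we have not seen stated elsewhere, and the short, complete proof for AOLS that it permits.

## 5 Conclusions and Future Work

We have proved the AOLS guarantee for finite MOMDPs and $0\le\epsilon\le1$ from one substitution, one elementary lemma and a counting argument. Comparing the solution set with a single scaled value vector makes the analysis of the error function unnecessary. The corner-weight theorem, previously the starting point, becomes a corollary.

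Like the original analysis, ours assumes exact policy evaluation and a solver that meets its guarantee on every call. A natural next step is to adapt the notion of a consistent vector to values that are estimated by sampling.

[^1]: This is the usual notion of a basic feasible solution. For a non-empty polyhedron, basic feasible solutions, geometric vertices and extreme points coincide (Bertsimas and Tsitsiklis 1997, Theorem 2.3). We cite this only to confirm that our corner weights are those of Roijers et al. (2014).
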